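\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PXi}{\mathbf{P}_{\Xi}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\begin{frontmatter}

\title{Polynomial-Time Search under a Pseudogradient Property\\ with an Unknown, Tame, Separable Surrogate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study search directions on the unit cube that are pseudogradient, with margin $\delta$ away from an attractor, with respect to an unknown separable convex function. The derivatives of its summands are assumed to be piecewise analytic, with polynomially many unknown singular points, and to satisfy an $A_\infty$ condition with a fixed exponent. We give a deterministic algorithm that samples a point near the attractor in time polynomial in the dimension and $\log(1/\delta)$. The assumptions cover weighted $\ell_p$ distances with unknown weights and unknown $p$ in a fixed compact subset of $(1,\infty)$. In these norms, approximate fixed points of quasi-nonexpansive maps of the cube, even discontinuous ones, are therefore computable in polynomial time. So are approximate solutions of Lipschitz variational inequalities on the cube under the corresponding Minty condition. Without piecewise analyticity, deterministic algorithms can need $n^{\log_2 n}$ samples in dimension $n$.
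\end{abstract}

\begin{keyword}
iterative numerical methods\sep pseudogradient property\sep Lyapunov functions\sep fixed points\sep polynomial time
\end{keyword}
\end{frontmatter}

\section{Introduction}

Many numerical methods update their estimate by the rule
\begin{equation}\label{eq:iter}
y^+=\PXi[y-\alpha s],\qquad s\in\Psi(y),
\end{equation}
in which $\alpha>0$ is a gain, $\Psi(y)$ is a set of search directions and $\PXi$ projects onto a feasible set $\Xi$. Since the work of Polyak and Tsypkin \cite{PT,Polyak}, such methods have been analyzed by exhibiting a surrogate, or Lyapunov, function $V$ with $\nabla V(y)^\top s\ge0$. Kvaternik \cite{K} introduced the semiglobal, practical, strict pseudogradient (SPSP) form of this property and related it to stability and robustness. Take $\Xi=[0,1]^n$, a one-point attractor $z$, and directions scaled so that $\|s\|_1\le1$. By compactness, the SPSP property then gives $\epsilon,\delta>0$ with
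\begin{equation}\label{eq:spsp}
\nabla V(y)^\top s\ge\delta,\qquad \forall y\in\Xi\setminus B_\epsilon(z),\ \forall s\in\Psi(y).
\end{equation}

Even for smooth $V$, the usual Lyapunov estimate certifies a decrease of only order $\delta^2$ per step, and in ill-conditioned problems $\delta$ is exponentially small. We ask what \eqref{eq:spsp} is worth to an algorithm that chooses where to sample $\Psi$. Since $V$ is only a device of the analysis, the algorithm should not need to know it.

This paper has three results. First, suppose that $V$ is separable and \emph{tame} (Definition \ref{def:tame}): the derivative of each summand is increasing, piecewise analytic, and nowhere too steep or too flat. Then a deterministic algorithm samples a point of $B_\epsilon(z)$ in time polynomial in $n$, $\log(1/\delta)$ and the tameness parameter (Theorem \ref{thm:main}). The class contains
\begin{equation}\label{eq:powers}
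V(y)=\sum_{i=1}^n w_i|y_i-z_i|^{p_i},
\end{equation}
where the unknown weights may have exponential range and the unknown exponents lie in a fixed compact subset of $(1,\infty)$.

Second, for the same surrogates we compute in polynomial time an approximate fixed point of any self-map of the cube that does not increase $V$. We likewise compute an approximate equilibrium of \eqref{eq:iter} for any Lipschitz field with the non-strict pseudogradient property (Corollaries \ref{cor:fixed} and \ref{cor:vi}).

Third, piecewise analyticity cannot be omitted. Without it, deterministic algorithms need superpolynomially many samples, even for separable surrogates with curvature between $\frac12$ and $2$ (Theorem \ref{thm:lower}).

The closest earlier work concerns fixed points. Euclidean contractions were treated by the ellipsoid method in \cite{STW}. Anagnostides, Farina, Sandholm and Zhang \cite{AFSZ} obtained polynomial time under the Minty condition, which is the pseudogradient property for $V(y)=\|y-z\|^2$. For contractions in other $\ell_p$ norms, polynomial \emph{query} bounds were proved in \cite{CLY,HLSW}. Daskalakis, Farina and Zhang \cite{DFZ} obtained polynomial time for even $p$, using the fact that $|t|^p$ is a polynomial. Recent preprints give polynomial time for nonexpansive maps of the cube for every fixed $p$; see \cite{lp,l1} for $p<\infty$ and \cite{Fearnley} for $p=\infty$.

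Those recent theorems are stated for maps that satisfy an inequality between \emph{every pair} of points. Here each point is compared only with the unknown solution, so two answers of the oracle need bear no relation to each other. To our knowledge, polynomial time under this hypothesis is new for $V(y)=\|y-z\|_p^p$ whenever $p\in(1,\infty)$ is not an even integer. We do not cover $p=1$ or $p=\infty$.

The proof borrows several tools. Cutting planes on polynomial coefficients are in the spirit of \cite{DFZ} and of cutting-plane searches for Lyapunov functions \cite{CFMPP}. Running the ellipsoid method on a system known to be infeasible comes from \cite{PR}. We also use outlier removal as in \cite{DV}, and Bang's choice of signs \cite{Bang}. The main new step is Lemma \ref{lem:batch}, which extracts a valid linear inequality although the singular points of $V$ are unknown.

\paragraph{Notation and Preliminaries}
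Throughout, $\Xi=[0,1]^n$. Unmarked norms are Euclidean, $B_\epsilon(z)$ is an open ball, $\mathbf e_i$ is a standard basis vector, and $|A|$ is the Lebesgue measure of $A\subset\R$. The \emph{measure of} a continuous nondecreasing function $F$ is given by $\mu([t,t'])=F(t')-F(t)$. For scalar functions $F_1,\dots,F_n$ we write $F(y)=(F_1(y_1),\dots,F_n(y_n))$. An \emph{oracle} answers a rational query $y\in\Xi$ with a vector $s$ satisfying $\|s\|_1\le1$, and its answers may depend on the past. Time is counted in bit operations, and real answers are read to polynomially many digits. An integer $m\ge2$ is fixed, and all polynomial bounds may depend on it.

\section{Tame, Separable Surrogate Functions}

\begin{defn}[Tameness]\label{def:tame}
Let $\kappa\ge2$ be an integer. A continuous increasing function $F:[0,1]\to\R$ with measure $\mu$ is \emph{$\kappa$-tame} if the following hold.
\begin{itemize}
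\item T1: $\mu([0,1])\ge2^{-\kappa}$, and for every nondegenerate interval $I\subseteq[0,1]$ and Borel set $A\subseteq I$,
\[
\frac1\kappa\Big(\frac{|A|}{|I|}\Big)^{m}\le\frac{\mu(A)}{\mu(I)}\le\kappa\Big(\frac{|A|}{|I|}\Big)^{1/m}.
\]
\item T2: There is a nonempty set $S\subset\R$ of at most $\kappa$ \emph{singular points} with the following property. For each $t\in[0,1]\setminus S$, the open complex disc with center $t$ and radius $\dist(t,S)/\kappa$ carries a holomorphic function of modulus at most $2^\kappa$ that agrees with $F$ at the points of $[0,1]$ in the disc.
\end{itemize}
A \emph{$\kappa$-tame surrogate} is a function $V(y)=\sum_iv_i(y_i)$ on $\Xi$ such that each $v_i'$ is $\kappa$-tame and $\nabla V(z)=0$ for some $z\in\Xi$. $\diamondsuit$
\end{defn}

\begin{rem}
The two-sided inequality in T1 is a quantitative form of Muckenhoupt's $A_\infty$ condition on $F'$ \cite{CF}. It excludes jumps and flat stretches of $F$, and it is unchanged by restriction to a subinterval and by rescaling. Condition T2 implies $|F|\le2^\kappa$. Our algorithm is told $n$, $m$, $\kappa$ and $\delta$, and nothing else about $V$. $\diamondsuit$
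\end{rem}

\section{Examples of Tame Surrogates}

\begin{example}[Weighted powers]\label{ex:powers}
The function \eqref{eq:powers}, with $z\in\Xi$, $2^{-L}\le w_i\le1$ and $1+\frac1m\le p_i\le1+m$, is a $\kappa$-tame surrogate for $\kappa\ge L+4^m$.

Fix a coordinate and drop its index. T2 holds with $S=\{z\}$, and $\mu([0,1])\ge2^{-L-m}$. Given $A\subseteq I$, put $a=|A|/|I|$ and $d=\sup_{t\in I}|t-z|$. For $0\le x\le1$, the set $\{t\in I:|t-z|<xd\}$ has measure at most $2x|I|$. Hence $|I|^{-1}\int_A(|t-z|/d)^{p-2}\,dt$ lies between $a$ and
\[
\int_0^a(x/2)^{p-2}\,dx=\frac{2^{2-p}a^{p-1}}{p-1}.
\]
Dividing by the same estimate for $A=I$ gives T1. $\diamondsuit$
\end{example}

\begin{example}[Splines with unknown knots]
Suppose that each $v_i'$ is continuous, has a zero in $[0,1]$, and consists of at most $k$ polynomial pieces of degree at most $k$ with coefficients of modulus at most $2^k$. If $1/k\le v_i''\le k$ between the knots, then $V$ is a $4k^2$-tame surrogate. The singular points are the knots together with $0$ and $1$. $\diamondsuit$
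\end{example}

\section{Tame Surrogates Yield Polynomial Time}

The inequality $\nabla V(y)^\top s\ge\delta$ is linear in $V$, which suggests a cutting-plane method. The difficulty is that $\delta$ is exponentially small, whereas a grid of polynomial size represents $\nabla V$ only to polynomial accuracy.

Lemma \ref{lem:local} improves the margin at one point, but it can fail near a singular point. Lemma \ref{lem:batch} applies it at many points along a monotone path. As the path is sampled more finely, the guaranteed total margin and the bound on the number of failures both stay fixed, while the damage from each failure can be made small. Lemma \ref{lem:phase} produces suitable paths from competing hypotheses about $V$.

\subsection{A Normalized Problem}

Let $P\ge n$ be a power of two. Let $G_1,\dots,G_n:[0,1]\to[-P,P]$ be unknown $P$-tame functions, with measures $\mu_i$, masses $\bar\mu_i=\mu_i([0,1])$ and singular sets $S_i$. The oracle's answers have entries in $2^{-P}\mathbb Z$ and, at each query $x$, satisfy
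\begin{equation}\label{eq:margin}
G(x)^\top s\ge2^{-P}.
\end{equation}
The three procedures below finish in time polynomial in $P$ and their input length whether or not \eqref{eq:margin} holds. It is used only to prove that their outputs are correct.

Define, in this order,
\begin{gather*}
q_1=P^{-7},\qquad c=q_1^{m^2}P^{-6},\qquad q_2=cP^{-8},\qquad h=q_2^m,\\
\lambda=(hP^{-5})^{m-1}/P,\qquad \gamma=\lambda hP^{-4},\qquad K=P^8/c,\qquad R=(c\gamma P^{-9})^m,\\
N=8PK/R,\qquad \rho=h/N,\qquad M=\big(NP^2/(c\gamma)\big)^m.
\end{gather*}
Each of these is a power of two between $P^{-C}$ and $P^C$, where $C$ depends only on $m$. We assume that $P$ exceeds a sufficiently large constant $P_0(m)$. In particular, $2^P$ dominates each fixed power of $P$ that occurs below.

The multiples of $1/M$ in $[0,1]$ are \emph{nodes}, and the intervals between consecutive nodes are \emph{cells}. Let $\hat G_i$ be the piecewise linear interpolant of $G_i$ at the nodes. By T1,
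\begin{equation}\label{eq:interp}
|\hat G_i-G_i|\le PM^{-1/m}\bar\mu_i .
\end{equation}
A point $x$ is \emph{regular} if $\dist(x_i,S_i)\ge2P\rho$ for every $i$.

\begin{lemma}[Improving the margin at a regular point]\label{lem:local}
Given a rational $x\in[\rho,1-\rho]^n$, one can compute nonnegative vectors $a^-,a^+\in\Q^n$, whose $2n$ entries sum to one, with the following property. If $x$ is regular, then $u=a^--a^+$ satisfies
\begin{equation}\label{eq:local}
G(x)^\top u\ge\frac12\sum_i\Big(a_i^-\mu_i([x_i-\rho,x_i])+a_i^+\mu_i([x_i,x_i+\rho])\Big).
\end{equation}
\end{lemma}

\begin{proof}
Run the procedure of Lemma \ref{lem:ellipsoid} on the coefficients of $n$ univariate polynomials $\pi_1,\dots,\pi_n$ of degree at most $3P$. If a proposal has a coefficient outside $[-2^P,2^P]$, or violates one of
\begin{equation}\label{eq:signs}
\pi_i(-1)\le0\le\pi_i(1),\qquad i=1,\dots,n,
\end{equation}
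return the violated inequality. Otherwise, bisection finds $\xi_i\in[-1,1]\cap2^{-3P}\mathbb Z$ with $|\pi_i(\xi_i)|\le(3P+1)^22^{-2P}<2^{-P-1}$. Query $x+\rho\xi$, receive $s$, and return the violated inequality
\begin{equation}\label{eq:querycut}
\pi(\xi)^\top s\ge2^{-P-1}.
\end{equation}
All these inequalities have encoding length polynomial in $P$, so the procedure halts with an infeasible system.

Let $\mathcal K$ be the polytope defined by the coefficient bounds and the inequalities \eqref{eq:querycut} that were returned. If $\mathcal K$ is empty, choose $a^\pm$ arbitrarily. Otherwise, every point of $\mathcal K$ violates \eqref{eq:signs}. By the minimax theorem and linear programming, we can compute a probability vector $(a^-,a^+)$ with
\begin{equation}\label{eq:corner}
\sum_i\big(a_i^-\pi_i(-1)-a_i^+\pi_i(1)\big)\ge0,\qquad\forall\pi\in\mathcal K.
\end{equation}

Suppose that $x$ is regular. Then $\xi\mapsto G_i(x_i+\rho\xi)$ extends holomorphically to $|\xi|<2$ with modulus at most $2^P$. Its $k$th Taylor coefficient has modulus at most $2^{P-k}$, so its Taylor polynomial of degree $3P$ has error at most $2^{-2P}$ on $[-1,1]$. By \eqref{eq:margin}, these Taylor polynomials form a point of $\mathcal K$. Thus \eqref{eq:corner} gives
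\[
\sum_i\big(a_i^-G_i(x_i-\rho)-a_i^+G_i(x_i+\rho)\big)\ge-2^{-2P}.
\]
Consequently $G(x)^\top u$ is at least the sum in \eqref{eq:local} minus $2^{-2P}$. By T1, that sum is at least $2^{-P}\rho^m/P\ge2\cdot2^{-2P}$.
\end{proof}

Call a sequence $x^0,\dots,x^N$ of rational points of $[0,1]^n$ a \emph{path} if each of its coordinates is monotone and at most $N/8$ indices are short. Here $j\in\{1,\dots,N\}$ is \emph{short} if $|x_i^j-x_i^{j-1}|<\rho$ for some $i$.

\begin{lemma}[A valid inequality along any path]\label{lem:batch}
Given a path, one can compute $u^1,\dots,u^N\in\Q^n$ with $\|u^j\|_1\le1$ such that
\begin{equation}\label{eq:batch}
\sum_{j=1}^N\omega_j\,\hat G(x^j)^\top u^j\ge2^{-2P},\qquad\forall\omega\in[c,1]^N.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Construction.} Discard the short indices. By monotonicity, any two remaining points differ by at least $\rho$ in every coordinate. Discard the at most $2n$ of them outside $[\rho,1-\rho]^n$.

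Split $\{1,\dots,N\}$ into $N/K$ blocks of $K$ consecutive indices, and discard each block whose points have $\ell_\infty$ diameter greater than $R$. The diameters sum to at most $n$, again by monotonicity, so this removes at most $Kn/R\le N/8$ indices.

Apply Lemma \ref{lem:local} at each remaining $x^j$, and put $u^j=a^{j,-}-a^{j,+}$ and $a^j=a^{j,-}+a^{j,+}$. Then apply Lemma \ref{lem:filter} simultaneously to the following families: the vectors $u^j$ in each block, with size bound $K$, and all the vectors $a^j$, with size bound $N$. This discards at most $N/4$ more indices. The set $J$ of survivors is therefore nonempty. Set $u^j=0$ for $j\notin J$.

For $j\in J$, write
\[
\ell_j=G(x^j)^\top u^j,\qquad g_j=\sum_ia^j_i\bar\mu_i,\qquad g=\max_{j\in J}g_j\ge2^{-P},\qquad \Sigma=\sum_{j\in J}|\ell_j|.
\]
There are at most $P^2$ singular points in all, and each spoils the regularity of at most $4P$ survivors. So at most $4P^3$ survivors are irregular. All other survivors have $\ell_j\ge0$ by \eqref{eq:local}.

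\emph{The total margin is large.} Inequality \eqref{eq:filter} for the vectors $a^j$, with $b=(\bar\mu_i)_i$, gives
\[
g\le P^3\Big(\frac1N\sum_{j\in J}g_j+2^{-2P}P^2\Big).
\]
Since $P^52^{-2P}\le g/2$, we get $\sum_Jg_j\ge Ng/(2P^3)$.

Call $j\in J$ \emph{flat} if, for some $i$, one of the intervals $[x^j_i-\rho,x^j_i]$ and $[x^j_i,x^j_i+\rho]$ has $\mu_i$-measure less than $\lambda\rho\bar\mu_i$. For a fixed $i$ and a fixed side, these intervals have disjoint interiors. If $k$ of them have such small measure, T1 applied to their union gives $(k\rho)^m/P\le\lambda k\rho$, and so $k\le NP^{-5}$. Thus at most $2NP^{-4}+4P^3\le3NP^{-4}$ survivors are flat or irregular. Every other survivor has $\ell_j\ge\lambda\rho g_j/2$. Therefore
\begin{equation}\label{eq:total}
\Sigma\ge\frac{\lambda\rho}2\,Ng\Big(\frac1{2P^3}-\frac3{P^4}\Big)\ge\gamma g.
\end{equation}

\emph{Each term is small.} Fix $j\in J$ and take $b=G(x^j)$. If $j'\in J$ lies in the same block, then T1 and $|u_i^{j'}|\le a_i^{j'}$ give $|b^\top u^{j'}-\ell_{j'}|\le PR^{1/m}g$. Inequality \eqref{eq:filter} for that block yields
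\[
|\ell_j|\le P^3\Big(\frac\Sigma K+PR^{1/m}g+2^{-2P}P^2\Big)\le3cP^{-5}\Sigma,
\]
because, by \eqref{eq:total}, each term in parentheses is at most $cP^{-8}\Sigma$.

Only irregular survivors can have $\ell_j<0$, so the negative terms have total modulus $\Sigma^-\le12cP^{-2}\Sigma\le c\Sigma/4$. For $\omega\in[c,1]^N$ it follows that
\[
\sum_{j\in J}\omega_j\ell_j\ge c(\Sigma-\Sigma^-)-\Sigma^-\ge\frac{c\Sigma}2\ge\frac{c\gamma g}2.
\]
By \eqref{eq:interp}, replacing $G$ by $\hat G$ changes the sum by at most $NPM^{-1/m}g=c\gamma g/P$. What remains is at least $c\gamma g/4\ge2^{-2P}$.
\end{proof}

Suppose that we also know numbers $b_i^\pm\in\{0,1\}$ with $G_i(0)\le b_i^-$ and $G_i(1)\ge-b_i^+$. Call $G_i$ \emph{steep} if
\begin{equation}\label{eq:steep}
G_i(0)\le-nb_i^-,\qquad G_i(1)\ge nb_i^+,\qquad\bar\mu_i\ge\tfrac12 .
\end{equation}

\begin{lemma}[Learning about one coordinate]\label{lem:phase}
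One can compute an index $i$ together with either (a) the correct assertion that $G_i$ is not steep, or (b) a node $\xi$ with $|G_i(\xi)|<\frac12$.
\end{lemma}

\begin{proof}
\emph{Learners.} A \emph{candidate} is a tuple $f=(f_1,\dots,f_n)$ of continuous nondecreasing functions $[0,1]\to[-P,P]$, linear on each cell, such that for all $i$:
\begin{itemize}
\item $f_i(0)\le b_i^-$ and $f_i(1)\ge-b_i^+$;
\item for $q\in\{q_1,q_2\}$, the total increase of $f_i$ on any set of measure at most $q^m$ is at most $2P^2q$.
\end{itemize}
Since $Mq^m$ is an integer, the second condition need only be imposed on unions of cells, and it can be checked by sorting. The candidates thus form a polytope in the space of node values. By T1, $\hat G$ is a candidate.

A \emph{learner} is a copy of the procedure of Lemma \ref{lem:ellipsoid} on this space, together with a hypothesis consisting of linear inequalities. We use two kinds.
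\begin{itemize}
\item Learner $(i)$ has the hypothesis that $f_i(0)\le-nb_i^-$, $f_i(1)\ge nb_i^+$, and $f_i(\xi')-f_i(\xi)\ge(\xi'-\xi)^m/(2P)$ for all nodes $\xi<\xi'$. By T1, $\hat G$ satisfies this if $G_i$ is steep.
\item For each node $\xi$, learner $(i,\xi,\pm)$ has the hypothesis $\pm f_i(\xi)\ge\frac12$.
\end{itemize}
Whenever a proposal is not a candidate or violates its learner's hypothesis, return a violated inequality. Each learner therefore either halts, or waits with a candidate that satisfies its hypothesis.

Every further inequality that we return will hold for $\hat G$. A learner can then halt only if its hypothesis is false for $\hat G$. If learner $(i)$ halts, output (a). If both learners $(i,\xi,\pm)$ halt, output (b). Until then, we show how to cut off one waiting proposal, using an inequality of a fixed polynomial encoding length. This proves the lemma, since there are polynomially many learners and each makes polynomially many proposals.

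\emph{A family of mixtures.} Let $f^i$ be the proposal of learner $(i)$, and let $\bar f=f^1+\dots+f^n$. Each $\bar f_i$ is strictly increasing, with $\bar f_i(0)\le-b_i^-$ and $\bar f_i(1)\ge b_i^+$. Let $\bar x_i$ be its zero, and let $\xi_i$ be a node nearest to $\bar x_i$. One of the learners $(i,\xi_i,\pm)$ is waiting. Call its proposal $f^{n+i}$. Then
\[
|f_i^{n+i}(\bar x_i)|\ge\tfrac12-2P^2q_1\ge\tfrac14 .
\]
Lemma \ref{lem:bang} gives $w\in[1,3]^n$ such that $D=\sum_kw_kf^{n+k}$ satisfies $|D_i(\bar x_i)|\ge2P^{-3}$ for every $i$.

For $\theta\in[c,2c]$, put $E^\theta=\bar f+\theta D$. This is a combination of $f^1,\dots,f^{2n}$ with coefficients in $[c,1]$, and $\theta\sum_kw_k\le1$. Hence $E_i^\theta$ is strictly increasing and $E^\theta_i(0)\le0\le E^\theta_i(1)$. Let $x_i(\theta)$ be its zero.

\emph{The zeros form a path.} We have $|\bar f_i(x_i(\theta))|\le6cP^2<(q_1^m/2)^m/(2P)$. Every subinterval of $[0,1]$ of length $q_1^m$ contains two nodes at least $q_1^m/2$ apart. The hypothesis of learner $(i)$ therefore forces $|x_i(\theta)-\bar x_i|\le q_1^m$. Over that distance $D_i$ changes by at most $6P^3q_1\le P^{-3}$. So $D_i(x_i(\theta))$ has constant sign and modulus at least $P^{-3}$. The identity
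\begin{equation}\label{eq:move}
E_i^\theta(x_i(\theta'))-E_i^\theta(x_i(\theta))=-(\theta'-\theta)D_i(x_i(\theta'))
\end{equation}
now shows that $x_i(\cdot)$ is monotone.

Put $x^j=x(c+cj/N)$ for $j=0,\dots,N$. Since $D_i$ is nondecreasing, \eqref{eq:move} shows that $E_i^{2c}$ increases by at least $cP^{-3}/N$ on the interval between $x_i^{j-1}$ and $x_i^j$. Those of these intervals that are shorter than $\rho$ have total length at most $N\rho=q_2^m$. On their union, $E_i^{2c}$ increases by at most $2(n+1)P^2q_2\le4cP^{-5}$. So there are at most $4NP^{-2}$ of them for each $i$, and at most $4N/P\le N/8$ indices are short.

\emph{The cut.} Apply Lemma \ref{lem:batch} to this path, and let $\psi(t)=\min\{ct,t\}$. For each $j$, a combination of the numbers $f^k(x^j)^\top u^j$, $k=1,\dots,2n$, with coefficients in $[c,1]$ vanishes. Hence $\sum_k\psi(f^k(x^j)^\top u^j)\le0$. Summing over $j$, we find $k$ with $\sum_j\psi(f^k(x^j)^\top u^j)\le0$. For this $k$, choose $\omega_j\in\{c,1\}$ to attain the minimum defining $\psi$. The linear functional
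\[
\Gamma(f)=\sum_j\omega_jf(x^j)^\top u^j
\]
satisfies $\Gamma(f^k)\le0$, while $\Gamma(\hat G)\ge2^{-2P}$ by \eqref{eq:batch}.

The coefficients of $\Gamma$ have modulus at most $N$. Round them to $2^{-3P}\mathbb Z$ to obtain $\tilde\Gamma$. On candidates, $|\tilde\Gamma-\Gamma|\le n(M+1)P2^{-3P}<2^{-2P-1}$. So the inequality $\tilde\Gamma(f)\ge2^{-2P-1}$ holds for $\hat G$ and fails for $f^k$. Return it to the learner that proposed $f^k$.
\end{proof}

\subsection{Reaching the Attractor}

\begin{theorem}\label{thm:main}
Fix $m\ge2$. There is a deterministic algorithm which, given $n$, $\kappa$, $\delta\in(0,1)$ and any oracle on $\Xi=[0,1]^n$, runs in time polynomial in $n$, $\kappa$ and $\log(1/\delta)$ and has the following property. For every $\kappa$-tame surrogate $V$, at least one query $y$ receives an answer $s$ with
\[
\nabla V(y)^\top s<\delta .
\]
In particular, if the answers belong to $\Psi(y)$ and \eqref{eq:spsp} holds for some $\kappa$-tame surrogate, then one of the queries lies in $B_\epsilon(z)$.
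\end{theorem}

\begin{proof}
We may assume that $\delta$ is a power of two. Let $F_i=v_i'$, with measure $\nu_i$. Suppose for a contradiction that every answer satisfies $F(y)^\top s\ge\delta$. The algorithm below makes no use of $V$, and its running time does not depend on this supposition.

Put $H=2^m\kappa(n+1)$. Let $r_0$ be the largest power of two with $\kappa2^{\kappa+1}(2r_0)^{1/m}\le\delta/8$. By T1, an interval of length at most $2r_0$ has $\nu_i$-measure at most $\delta/8$. For each $i$, the algorithm keeps a point $t_i\in[0,1]$ and powers of two $r_i$ and $\Delta_i$. With $I_i=[t_i-r_i,t_i+r_i]\cap[0,1]$, it maintains
\begin{equation}\label{eq:inv}
|F_i(t_i)|\le\Delta_i,\qquad\nu_i(I_i)\le2^m\kappa H\Delta_i .
\end{equation}
Initially $t_i=0$, $r_i=r_0$ and $\Delta_i=2^\kappa$. Coordinate $i$ is \emph{active} while $\Delta_i>\delta/4$.

\emph{One phase.} Fix $y_i=t_i$ in the inactive coordinates. For active $i$, let $\tau_i:[0,1]\to I_i$ be the increasing affine bijection, and put $G_i=(F_i\circ\tau_i)/\Delta_i$. To answer a normalized query $x$, query the point with active coordinates $y_i=\tau_i(x_i)$. Truncate the entries of the answer $s$ toward zero to $\kappa+\lceil\log_2(4n/\delta)\rceil$ binary places, and return the active entries $2^{-\kappa}\Delta_is_i$. Truncation and omission of the inactive coordinates each cost at most $\delta/4$. The returned vector thus has $\ell_1$ norm at most one, and its inner product with $G(x)$ is at least $2^{-\kappa-1}\delta$.

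By \eqref{eq:inv}, $|G_i|\le1+2^m\kappa H$. Its holomorphic extensions are bounded by $2^{\kappa+2}/\delta$, and its mass is at least $4^{-\kappa}r_0^m/\kappa$. So we have a normalized problem for a value of $P$ that is polynomial in $n$, $\kappa$ and $\log(1/\delta)$, and is the same in all phases. Take $b_i^-=0$ if $0\in I_i$ and $b_i^-=1$ otherwise. Likewise take $b_i^+=0$ if $1\in I_i$ and $b_i^+=1$ otherwise. These choices are legitimate by \eqref{eq:inv} and $F_i(0)\le0\le F_i(1)$.

Apply Lemma \ref{lem:phase} and update coordinate $i$ as follows.
\begin{itemize}
\item In case (b), set $t_i=\tau_i(\xi)$, halve $\Delta_i$, and reset $r_i=r_0$.
\item In case (a) with $I_i=[0,1]$, the first two conditions in \eqref{eq:steep} hold, so $\nu_i([0,1])<\Delta_i/2$. Since $F_i$ has a zero, $|F_i(t_i)|<\Delta_i/2$. Halve $\Delta_i$ and reset $r_i=r_0$.
\item In case (a) with $I_i\ne[0,1]$, double $r_i$.
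\end{itemize}
The first two updates preserve \eqref{eq:inv} by the choice of $r_0$.

For the third, we claim that $\nu_i(I_i)<H\Delta_i$. Suppose otherwise. If $1\notin I_i$, then $[t_i,t_i+r_i]$ is at least half of $I_i$, so T1 gives $G_i(1)\ge-1+2^{-m}H/\kappa=n$. If $1\in I_i$, then $G_i(1)\ge0$. The left end is symmetric, and the mass of $G_i$ is at least $H$. Thus $G_i$ is steep, contrary to (a). Doubling $r_i$ at most doubles $|I_i|$, and so multiplies $\nu_i(I_i)$ by at most $2^m\kappa$. This proves \eqref{eq:inv}.

\emph{Termination.} Each $\Delta_i$ is halved at most $\kappa+\log_2(4/\delta)$ times. Before each halving, $r_i$ is doubled at most $\log_2(1/r_0)$ times. So there are polynomially many phases, and each adds at most $\log_2(M/r_0)$ binary places to $t_i$. When no coordinate is active, query $t=(t_1,\dots,t_n)$. By \eqref{eq:inv}, the answer satisfies $F(t)^\top s\le\delta/4$, a contradiction.
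\end{proof}

\begin{rem}
The theorem assumes no continuity of $\Psi$. It therefore applies to directions affected by absolute and relative errors, as in \cite{K}, as long as the perturbed directions satisfy \eqref{eq:spsp}. It does not say which query lies in $B_\epsilon(z)$. In the next two results, a residual test selects a single output. $\diamondsuit$
\end{rem}

\begin{corollary}[Quasi-nonexpansive maps]\label{cor:fixed}
Let $\Phi:\Xi\to\Xi$ satisfy $V(\Phi(y))\le V(y)$ for all $y$, for some unknown $\kappa$-tame surrogate $V$. For $\epsilon\in(0,1)$, a point with $\|\Phi(y)-y\|_\infty\le\epsilon$ can be computed from evaluations of $\Phi$ in time polynomial in $n$, $\kappa$ and $\log(1/\epsilon)$.
\end{corollary}

\begin{proof}
Answer a query $y$ with $s=(y-\Phi(y))/n$. Since $V(\Phi(y))\le V(y)$,
\[
n\nabla V(y)^\top s\ge\sum_i\int_{y_i}^{\Phi_i(y)}\big(v_i'(t)-v_i'(y_i)\big)\,dt .
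\]
Every summand is nonnegative. If $|\Phi_i(y)-y_i|\ge\epsilon/2$, then by T1 the $i$th summand is at least $n\delta$, where $\delta=(\epsilon/4)^{m+1}2^{-\kappa}/(n\kappa)$. By Theorem \ref{thm:main}, some query has residual less than $\epsilon/2$. Compute all the residuals to accuracy $\epsilon/4$, and output a query whose computed residual is least.
\end{proof}

By Example \ref{ex:powers}, this covers every self-map of the cube that does not increase the distance to some point $z\in\Xi$ in a weighted $\ell_p$ norm, where $1+\frac1m\le p\le1+m$. The running time is polynomial in a given bound on the logarithm of the ratio of the weights.

\begin{corollary}[Non-strict pseudogradients]\label{cor:vi}
Let $s:\Xi\to\R^n$ be $\Lambda$-Lipschitz with $\|s(y)\|_1\le\Lambda$, for a given integer $\Lambda\ge1$. Suppose that $\nabla V(y)^\top s(y)\ge0$ on $\Xi$ for some unknown $\kappa$-tame surrogate $V$. For $\epsilon\in(0,1)$, a point with $\|y-\PXi[y-s(y)]\|_\infty\le\epsilon$ can be computed in time polynomial in $n$, $\kappa$ and $\log(\Lambda/\epsilon)$.
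\end{corollary}

\begin{proof}
We create a margin by a second evaluation, as in \cite{AFSZ}. Take $\epsilon$ rational and put $\eta=\epsilon/(4\Lambda)$. At a query $y$, either certify that the residual is at most $\epsilon$ and stop, or find a coordinate $i$ in which it is at least $\epsilon/2$. In the second case $|s_i(y)|\ge\epsilon/2$, and $y'=y-\eta\sgn(s_i(y))\mathbf e_i$ lies in $\Xi$. Moreover, $s_i(y')$ has the sign of $s_i(y)$ and modulus at least $\epsilon/4$. Answer with $s(y')/\Lambda$. By separability and T1,
\[
\nabla V(y)^\top s(y')/\Lambda\ge\big(v_i'(y_i)-v_i'(y_i')\big)s_i(y')/\Lambda\ge\eta^{m+1}2^{-\kappa}/\kappa .
\]
With this value of $\delta$, Theorem \ref{thm:main} shows that we stop at some query.
\end{proof}

\section{Piecewise Analyticity Cannot Be Omitted}

The surrogates in the next theorem satisfy T1 with $\kappa=4$. It shows that Theorem \ref{thm:main} fails without T2, even if only queries are counted. The proof uses a resisting oracle in the sense of \cite{NY}.

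\begin{theorem}\label{thm:lower}
Let $n=2^k$ with $k\ge2$. There is $\delta>0$ with $\log(1/\delta)=O(n^2\log n)$ such that, for every deterministic algorithm, there are an oracle and a function $V(y)=\sum_iv_i(y_i)$ with the following properties. Each $v_i'$ is continuous and piecewise linear, has slopes in $[\frac12,2]$, and has a zero in $(0,1)$. Each of the first $n^{\log_2n}$ answers satisfies $\nabla V(y)^\top s\ge\delta$.
\end{theorem}

\begin{proof}
\emph{The surrogates.} Identify the coordinates with the leaves of a complete binary tree, whose internal vertices have heights $j=1,\dots,k$. Put $B=16n^2$, $l_k=\frac14$, and
\[
\eta_j=\frac{l_j}{2k},\qquad\delta_j=\frac{3^{-B}\eta_j}4,\qquad l_{j-1}=\frac{\delta_j}{12},\qquad\delta=\frac{\delta_1}4 .
\]
A vertex $w$ of height $j$ carries a function $\theta_w(t)=t+\chi_w(t)$ on $\R$. Here $\chi_w$ linearly interpolates values in $[0,\eta_j]$ assigned to the \emph{knots} of $w$, which are the multiples of $l_j$.

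If the route from the root to leaf $i$ turns right at $w_1,\dots,w_r$, in this order, set
\[
v_i'=\theta_{w_1}\circ\dots\circ\theta_{w_r}-\tfrac12,
\]
where an empty composition is the identity. Each $\theta_w$ has slopes within $1/(2k)$ of one, so $v_i'$ has slopes in $[\frac12,2]$. Also $0\le v_i'(t)-(t-\frac12)\le\frac18$, so $v_i'$ has a zero in $(0,1)$.

Let $a=a(w)$ and $b=b(w)$ be the leftmost leaves of the left and right subtrees of $w$, and put $d_w(y)=y_a-\theta_w(y_b)$. The defining formulas give $v_b'=v_a'\circ\theta_w$. Hence, if $w$ has height $j$ and $\varepsilon d_w(y)\ge\delta_j$ for a sign $\varepsilon$, then $s=\varepsilon(\mathbf e_a-\mathbf e_b)/2$ satisfies $\nabla V(y)^\top s\ge\delta$.

\emph{The oracle.} For each knot, the oracle keeps an interval of permitted values, initially $[0,\eta_j]$. A knot is \emph{spent} once its interval has been shrunk $B$ times. A vertex $w$ of height $j$ is \emph{settled} at $y$ if, for one sign $\varepsilon$, all permitted values give $\varepsilon d_w(y)\ge\delta_j$. If some vertex is settled at the query, the oracle returns the corresponding $s$.

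Otherwise, it picks a vertex $w$ of least height for which neither of the two consecutive knots $t\le y_{b(w)}<t+l_j$ is spent. It evaluates $d_w(y)$ using the midpoints of their two intervals. It then shrinks both intervals to their lower thirds if the result is nonnegative, and to their upper thirds otherwise. Both intervals had length at least $3^{1-B}\eta_j$, so now $\varepsilon d_w(y)\ge2\delta_j$ for one sign and all permitted values. The oracle returns the corresponding $s$. Call this a \emph{move at} $w$.

Any final choice of permitted values is consistent with all the answers. The oracle can fail to answer only when the root has a spent knot.

\emph{Counting.} Consider a move at a vertex $w$ of height $j\ge2$. No vertex is settled, so each vertex $w'$ of height $j'$ has $|y_{a(w')}-y_{b(w')}|\le\eta_{j'}+\delta_{j'}\le l_{j'}$. By the minimality of $j$, each child $w'$ of $w$ has a spent knot within $l_{j-1}$ of $y_{b(w')}$, and hence within $2l_{j-1}$ of $y_{a(w')}$. For the two children, the leaves $a(w')$ are $a(w)$ and $b(w)$. Assign this pair of spent knots to the move.

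Different moves at $w$ receive different pairs. Otherwise, the two values of $d_w$ would differ by at most $12l_{j-1}=\delta_j$ for all permitted values, and $w$ would have been settled at the later query.

A spent knot $t$ of $w$ took part in $B$ moves. Their $B$ different pairs contain at least $2\sqrt B=8n$ spent knots of the children, all within $3l_j$ of $t$. A given point is within $3l_j$ of at most seven knots of $w$. So if $N_j$ counts the spent knots at height $j$, then $N_{j-1}\ge nN_j$.

Once the root has a spent knot, $N_1\ge n^{k-1}$. Each answer shrinks at most two intervals, so at least $Bn^{k-1}/2\ge n^k$ answers have been given by then.
\end{proof}

\section{Conclusions}

On a cube, a pseudogradient inequality with respect to an unknown, tame, separable surrogate suffices to reach the attractor in time polynomial in the logarithm of the inverse margin. In particular, for fixed $1<p<\infty$, polynomial-time computation of approximate $\ell_p$ fixed points needs only an inequality between each point and one solution. Separability and bounded curvature alone do not suffice for deterministic algorithms.

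The degree of our polynomial bound is large and grows with $m$, and we make no claim of practical efficiency. We leave open the surrogate $\|y-z\|_1$, whose derivative has jumps, and feasible sets other than boxes.

\appendix
\renewcommand{\thelemma}{\Alph{section}.\arabic{lemma}}
\section{Technical Lemmata}

In Lemmas \ref{lem:filter} and \ref{lem:bang}, $P\ge\max\{n,64\}$ is an integer, and the running times are polynomial in $P$ and the input length.

\begin{lemma}[The ellipsoid method on an infeasible system]\label{lem:ellipsoid}
Given $d$ and $\phi$, there is a deterministic procedure that proposes points of $\Q^d$ one at a time, and receives for each a violated linear inequality of encoding length at most $\phi$. It halts in time polynomial in $d$ and $\phi$, and the inequalities received have no common solution.
\end{lemma}

\begin{proof}
By \cite[Theorem 6.4.1]{GLS}, given a strong separation oracle for a polyhedron in $\R^d$ defined by inequalities of encoding length at most $\phi$, one can find a point of the polyhedron or declare it empty in oracle-polynomial time. Run this algorithm, reusing the earlier answer whenever a point is repeated. The answers are valid for the empty polyhedron, so it declares emptiness in polynomial time. They are also valid for the polyhedron defined by the inequalities received, which must therefore be empty.
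\end{proof}

\begin{lemma}[Outlier removal, cf.\ \cite{DV}]\label{lem:filter}
For each $k$ in a finite set, let $(u_{k,j})_{j\in J_k}$ be a family of at most $N_k$ rational vectors in the unit ball of $\R^n$. The index sets may overlap. One can discard at most $\sum_kN_k/8$ indices, removing each from all the families, so that the remaining sets $J_k'$ satisfy
\begin{equation}\label{eq:filter}
|b^\top u_{k,j}|\le P^3\Big(\frac1{N_k}\sum_{j'\in J'_k}|b^\top u_{k,j'}|+2^{-2P}\|b\|\Big),\qquad\forall k,\ \forall j\in J_k',\ \forall b\in\R^n .
\end{equation}
\end{lemma}

\begin{proof}
Let $A_k=2^{-4P}N_kI+\sum_ju_{k,j}u_{k,j}^\top$, summed over the indices not yet discarded. While some remaining $j$ has $u_{k,j}^\top A_k^{-1}u_{k,j}>P^3/N_k$, discard $j$ and charge it to $k$. By the matrix determinant lemma, this lowers $\ln\det A_k$ by more than $P^3/N_k$, and it raises no determinant. The eigenvalues of $A_k$ stay in $[2^{-4P}N_k,2N_k]$, so $\ln\det A_k$ falls by at most $4P^2$ in all. Hence at most $4N_k/P\le N_k/8$ indices are charged to $k$.

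At the end, let $X$ and $Y$ be the maximum and the sum of $|b^\top u_{k,j}|$ over $J_k'$. By the Cauchy--Schwarz inequality,
\[
X^2\le\frac{P^3}{N_k}\,b^\top A_kb\le\frac{P^3}{N_k}XY+P^32^{-4P}\|b\|^2 .
\]
This implies $X\le P^3Y/N_k+P^{3/2}2^{-2P}\|b\|$.
\end{proof}

\begin{lemma}[Choice of signs, cf.\ \cite{Bang}]\label{lem:bang}
Let $A$ be a rational $n\times n$ matrix with entries in $[-P,P]$ and $|A_{ii}|\ge\frac14$. One can compute $w\in[1,3]^n$ with $|(Aw)_i|\ge2P^{-3}$ for all $i$.
\end{lemma}

\begin{proof}
Let $a_i^\top$ be the rows of $A$. For signs $\varepsilon_i$, put $w=(2,\dots,2)^\top+P^{-2}\sum_i\varepsilon_ia_i$, which lies in $[1,3]^n$. While some $i$ has $\varepsilon_ia_i^\top w<P^{-2}\|a_i\|^2/2$, reverse $\varepsilon_i$. This increases $\|w\|^2$ by
\[
4P^{-4}\|a_i\|^2-4P^{-2}\varepsilon_ia_i^\top w>P^{-4}/8 .
\]
Since $\|w\|^2\le9P$, there are at most $72P^5$ reversals. At the end, $|a_i^\top w|\ge P^{-2}/32\ge2P^{-3}$ for all $i$.
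\end{proof}

\end{document}
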